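# A Short Proof of Endmember Identifiability for Simplex Volume Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chan, Ma, Ambikapathi, and Chi proved that Winter's maximum-volume criterion identifies the endmembers uniquely if and only if every endmember has a pure pixel. Their setting is the noiseless linear mixing model with linearly independent endmembers and nonnegative abundances that sum to one. We give a short, self-contained proof under the same assumptions. The idea is to hold one vertex of a candidate simplex fixed and move all the others to endmembers. This bounds the candidate's volume by the true volume times the largest abundance of the fixed vertex, which gives optimality and uniqueness together. The bound uses only that a determinant is linear in each column and alternating.

**Index Terms**—Endmember extraction, identifiability, pure pixels, simplex volume maximization, Winter's criterion.

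## I. INTRODUCTION

A pixel of a hyperspectral image often covers several materials, so its spectrum is a mixture of their signatures. Endmember extraction seeks to recover these signatures from the image. Two geometric criteria are widely used. Craig's criterion [1] selects a smallest simplex that encloses the data. Winter's criterion [2], [3], which underlies the N-FINDR algorithms, selects a largest simplex with vertices in the data.

Chan *et al.* [4] posed Winter's criterion as an optimization problem over the convex hull of the pixels. Their main theorem [4, Theorem 1] says that, in the standard noiseless model, the true endmembers are its unique solution exactly when pure pixels exist. The result is also reviewed in [5]. Their proof of sufficiency reduces the question to a lemma of Wang *et al.* [6, Lemma 1]: a stochastic matrix $\mathbf Q$ has $|\det\mathbf Q|\le 1$, with equality exactly for permutation matrices. Uniqueness rests on this imported equality case.

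The present paper proves the theorem without that reduction and without any result from [4] or [6].

### A. Contributions and Related Works

There are two contributions, both for the noiseless model of Section II.

1) We bound the volume of a feasible simplex in terms of the abundances of any *single* vertex (Lemma 1). The proof applies one identity $N$ times, where $N$ is the number of endmembers.

2) We deduce the identifiability theorem in full (Theorem 1). The bound falls below the true volume as soon as one vertex is mixed, so there is no chain of inequalities whose equality cases must be examined.

The ingredients are classical. Moving vertices one at a time is the usual way to show that some largest simplex in a polytope has its vertices among those of the polytope; see Gritzmann, Klee, and Larman [7] on that problem. The same move drives N-FINDR [2] and the alternating algorithm of [4]. That a barycentric coordinate is a ratio of volumes is Cramer's rule. Our necessity argument is that of [4], written in coordinates.

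What we add is to *stop the moves one vertex early*. Moving all the vertices shows only that some optimum consists of endmembers, whereas leaving one in place shows that every optimum does. We know of no earlier proof of the theorem along these lines, although so elementary an inequality may have been noticed elsewhere. The full texts of [3] and [6] were not consulted, and the lemma of [6] is quoted as stated in [4].

Other short proofs can be obtained from Hadamard's inequality, as in the literature on volume-based matrix factorization [8], [9], or from standard facts about permanents or convex bodies. They are compared with ours in Section IV-B.

### B. Organization of This Paper and Notations

Section II sets up the model, and Section III states the theorem. Section IV gives the volume bound and the comparison, and Section V concludes. The proofs are in the Appendix.

We write $\mathbf e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-one vector, and aff and conv for the affine and convex hulls. The unit simplex is
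$$\mathcal S_N=\{\mathbf q\in\mathbb R^N \mid q_i\ge 0 \text{ for all } i,\ \mathbf 1^T\mathbf q=1\}.$$

## II. PROBLEM STATEMENT AND CONVEX GEOMETRY

### A. Model and Assumptions

The data are $L$ noiseless pixel vectors
$$\mathbf x[n]=\mathbf A\mathbf s[n],\qquad n=1,\dots,L, \tag{1}$$
where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$ holds the endmember signatures and $\mathbf s[n]$ holds the abundances. We take $N\ge2$, the case $N=1$ being trivial. The assumptions are labeled as in [4].

**(A1)** $s_i[n]\ge0$ for all $i$ and $n$.

**(A2)** $\mathbf 1^T\mathbf s[n]=1$ for all $n$.

**(A3)** $\min\{L,M\}\ge N$ and $\operatorname{rank}\mathbf A=N$.

**(A4)** (Pure pixels) For each $i$, some pixel $\ell_i$ has $\mathbf s[\ell_i]=\mathbf e_i$.

### B. Dimension-Reduced Representation

As in [4], let $\mathbf C\in\mathbb R^{M\times(N-1)}$ and $\mathbf d\in\mathbb R^M$ satisfy
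$$\operatorname{aff}\{\mathbf a_1,\dots,\mathbf a_N\}=\{\mathbf C\boldsymbol\alpha+\mathbf d\mid\boldsymbol\alpha\in\mathbb R^{N-1}\},\qquad \mathbf C^T\mathbf C=\mathbf I. \tag{2}$$
Any such pair will do. Appendix C treats the pair that [4] computes from the data.

Put $\boldsymbol\alpha_i=\mathbf C^T(\mathbf a_i-\mathbf d)$ and $\tilde{\mathbf x}[n]=\mathbf C^T(\mathbf x[n]-\mathbf d)$. We also call the $\boldsymbol\alpha_i$ endmembers. By (1) and (A2),
$$\tilde{\mathbf x}[n]=\sum_{i=1}^N s_i[n]\boldsymbol\alpha_i. \tag{3}$$
For $\boldsymbol\nu_1,\dots,\boldsymbol\nu_N\in\mathbb R^{N-1}$, define
$$\boldsymbol\Delta(\boldsymbol\nu_1,\dots,\boldsymbol\nu_N)=\begin{bmatrix}\boldsymbol\nu_1&\cdots&\boldsymbol\nu_N\\1&\cdots&1\end{bmatrix},\qquad
\operatorname{vol}(\boldsymbol\nu_1,\dots,\boldsymbol\nu_N)=\frac{|\det\boldsymbol\Delta(\boldsymbol\nu_1,\dots,\boldsymbol\nu_N)|}{(N-1)!}. \tag{4}$$
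The volume does not depend on the order of its arguments, and it vanishes when two of them coincide.

Write $\boldsymbol\Delta_\alpha=\boldsymbol\Delta(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N)$. By (2), $\mathbf a_i=\mathbf C\boldsymbol\alpha_i+\mathbf d$, that is, $\mathbf A=[\mathbf C\ \ \mathbf d]\,\boldsymbol\Delta_\alpha$. Hence (A3) makes $\boldsymbol\Delta_\alpha$ invertible, and
$$V:=\operatorname{vol}(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N)>0. \tag{5}$$

## III. THE WINTER PROBLEM AND ITS IDENTIFIABILITY

The *Winter problem* of [4] is
$$\begin{aligned}\max_{\boldsymbol\nu_1,\dots,\boldsymbol\nu_N\in\mathbb R^{N-1}}\quad&\operatorname{vol}(\boldsymbol\nu_1,\dots,\boldsymbol\nu_N)\\ \text{s.t.}\quad&\boldsymbol\nu_j\in\operatorname{conv}\{\tilde{\mathbf x}[1],\dots,\tilde{\mathbf x}[L]\},\quad j=1,\dots,N.\end{aligned} \tag{6}$$

**Theorem 1 (Endmember Identifiability [4]):** In the noiseless model (1) with (A1)–(A3), the following statements are equivalent.

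(i) The optimal solutions of (6) are precisely the orderings of $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N$.

(ii) The pure pixel assumption (A4) holds.

*Proof:* See Appendix B, which uses Lemma 1 below. ∎

## IV. A ONE-VERTEX VOLUME BOUND

### A. The Bound

By (3), (A1), and (A2), every feasible vertex in (6) is a convex combination of the endmembers. The weights of any one vertex already limit the volume.

**Lemma 1 (One-Vertex Bound):** Let $\boldsymbol\nu_1,\dots,\boldsymbol\nu_N\in\operatorname{conv}\{\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N\}$. Fix any $j$, and write $\boldsymbol\nu_j=\sum_i q_i\boldsymbol\alpha_i$ with $\mathbf q\in\mathcal S_N$. Then
$$\operatorname{vol}(\boldsymbol\nu_1,\dots,\boldsymbol\nu_N)\le V\max_i q_i. \tag{7}$$

*Proof:* See Appendix A. ∎

Thus a feasible simplex with even one mixed vertex is strictly smaller than the true simplex. When pure pixels exist, the true simplex is itself feasible.

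*Remark 1:* The bound is attained for every $\mathbf q$. Choose $k$ with $q_k$ largest, and take the other vertices to be the $\boldsymbol\alpha_i$ with $i\ne k$. The bound also covers inexact solutions: if a feasible tuple has volume at least $(1-\varepsilon)V$, then each of its vertices contains some endmember with abundance at least $1-\varepsilon$.

*Remark 2:* One might try instead to enlarge the simplex by moving a mixed vertex itself. This can fail. Let $N=3$, and let $\boldsymbol\nu_j$ be the midpoint of the edge opposite $\boldsymbol\alpha_j$, so that the volume is $V/4$. Replacing $\boldsymbol\nu_j$ by $\sum_i p_i\boldsymbol\alpha_i$ with $\mathbf p\in\mathcal S_3$ gives volume $|1-2p_j|V/4$, so no single move is an improvement. Our proof moves the *other* vertices and needs only that the volume does not decrease.

### B. Comparison With Other Proofs

Table I lists the short routes to sufficiency that we know. Here $\mathbf Q$ is the matrix whose $j$th column $\mathbf q_j$ holds the abundances of $\boldsymbol\nu_j$. The first three routes begin with the product formula for determinants, which gives $\operatorname{vol}(\boldsymbol\nu_1,\dots,\boldsymbol\nu_N)=V|\det\mathbf Q|$. All five use (5).

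**TABLE I. Routes to the sufficiency part of Theorem 1**

| Route | Tools for optimality | Further work for uniqueness |
|---|---|---|
| Chan *et al.* [4] | Product formula; determinant bound of [6] | Equality case from [6] |
| Hadamard (cf. [8], [9]) | Product formula; Hadamard's inequality; $\Vert\mathbf q_j\Vert_2\le\Vert\mathbf q_j\Vert_1$ | Equality case of the norm comparison in each factor |
| Permanent (standard) | Product formula; permutation expansion; comparison with the product of the column sums | The discarded terms vanish, so the columns have disjoint supports; a counting step |
| Containment (standard) | Identification of (4) with Lebesgue measure; monotonicity of measure | Strict monotonicity for convex bodies; a simplex determines its vertices |
| This paper | Linearity and alternation of the determinant | Read off from (7) |

The Hadamard and containment arguments are also brief once their tools are granted. The simplification claimed here is that the present proof is brief with no auxiliary theorem granted, and that one inequality settles both optimality and uniqueness.

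## V. CONCLUSION

For the noiseless model under (A1)–(A3), we have reproved that Winter's criterion identifies the endmembers uniquely if and only if pure pixels exist. Both directions rest on the fact that an average cannot exceed its largest term. Applied to determinants, it excludes mixed vertices from an optimum when pure pixels exist. Applied to abundances, it shows that a feasible endmember must occur as a pixel.

## APPENDIX

***A) Proof of Lemma 1:*** If $\boldsymbol\nu_m=\sum_i p_i\boldsymbol\alpha_i$ with $\mathbf p\in\mathcal S_N$, then linearity of the determinant in its $m$th column gives
$$\det\boldsymbol\Delta(\dots,\boldsymbol\nu_m,\dots)=\sum_{i=1}^N p_i\det\boldsymbol\Delta(\dots,\boldsymbol\alpha_i,\dots). \tag{8}$$
The right side is an average, so one of its determinants is at least as large in absolute value as the left side. Hence $\boldsymbol\nu_m$ can be replaced by an endmember without decreasing the volume. Do this in turn for every $m\ne j$.

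If some endmember is used twice, the resulting volume is $0$. Otherwise exactly one endmember $\boldsymbol\alpha_k$ is unused. Apply (8) to the resulting tuple with $m=j$ and $\mathbf p=\mathbf q$. Every determinant with $i\ne k$ has a repeated column, so the resulting volume is $q_kV$. In both cases (7) follows. ∎

***B) Proof of Theorem 1:*** Suppose that (A4) holds. Then $\boldsymbol\alpha_i=\tilde{\mathbf x}[\ell_i]$, so every ordering of the endmembers is feasible and has volume $V$. Take any feasible tuple of volume at least $V$. By (3), Lemma 1 applies to it. Since $V>0$, each of its vertices has a weight equal to $1$ and is therefore an endmember. No endmember is repeated, because the volume is nonzero. The tuple is thus an ordering of the endmembers, which proves (i).

Conversely, suppose that (i) holds, and fix $i$. Feasibility gives $\boldsymbol\alpha_i=\sum_n\theta_n\tilde{\mathbf x}[n]$ for some $\boldsymbol\theta\in\mathcal S_L$. By (3) and (A2), this reads $\boldsymbol\Delta_\alpha\mathbf e_i=\boldsymbol\Delta_\alpha\sum_n\theta_n\mathbf s[n]$. Cancel $\boldsymbol\Delta_\alpha$ and take the $i$th entry:
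$$1=\sum_{n=1}^L\theta_n s_i[n]\le\max_n s_i[n].$$
By (A1) and (A2), a pixel attaining this maximum has $\mathbf s[n]=\mathbf e_i$. This proves (A4). ∎

***C) The Pair Computed From the Data:*** This part is not used in the proofs above. In [4], $\mathbf d$ is computed as the mean pixel, and the columns of $\mathbf C$ as $N-1$ orthonormal principal eigenvectors of $\mathbf H\mathbf H^T$, where $\mathbf H=[\mathbf x[1]-\mathbf d,\dots,\mathbf x[L]-\mathbf d]$. We check that, under (A1)–(A3), statements (i) and (ii) are equivalent for this pair even without assuming (2), provided that the pixels are not all identical.

The columns of $\mathbf H$ lie in the $(N-1)$-dimensional space $\mathcal D=\{\mathbf A\mathbf z\mid\mathbf 1^T\mathbf z=0\}$, and $\operatorname{aff}\{\mathbf a_1,\dots,\mathbf a_N\}=\mathbf d+\mathcal D$. If $\operatorname{rank}\mathbf H=N-1$, then $\mathbf C$ and $\mathbf H$ both have range $\mathcal D$. So (2) holds, and Theorem 1 applies.

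If $0<\operatorname{rank}\mathbf H<N-1$, both statements are false. Statement (ii) fails because (A4) would place the $N-1$ independent vectors $\mathbf a_i-\mathbf a_N$, $i<N$, in the range of $\mathbf H$. As for (i), the reduced pixels are the columns of $\mathbf C^T\mathbf H$ and lie in a proper subspace of $\mathbb R^{N-1}$. Every feasible tuple therefore has volume zero and is optimal. This includes $(\mathbf 0,\dots,\mathbf 0)$, since the reduced pixels have mean zero. Statement (i) would then force every $\boldsymbol\alpha_i$ to vanish, so that $\mathbf C^T\mathbf H=\mathbf 0$ by (3). This is impossible, because $\mathbf H\ne\mathbf 0$ and $\mathbf C$ contains a leading eigenvector of $\mathbf H\mathbf H^T$.

If all pixels are identical, then $\mathbf H=\mathbf 0$ and the eigenvector rule leaves $\mathbf C$ arbitrary. Theorem 1 still applies to every choice that satisfies (2). ∎
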